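\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Ly}{\mathcal{L}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\bQ}{\bar{Q}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

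\title{The price of heteroscedasticity in contextual stochastic \\ optimization with linear covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the number $d$ of uncertain parameters affects contextual stochastic optimization under heteroscedasticity.
The data are i.i.d.\ from a bounded, well-conditioned location-scale model with an unknown error distribution, whose conditional mean and full conditional covariance matrix are linear in $p$ covariates.
The cost is convex and Lipschitz in the uncertain parameters and arbitrary in the decision, which ranges over a finite set.
We construct a residuals-based method whose regret from $n$ observations, averaged over the covariates, is at most $\sqrt{p/n}+pd/n$, up to logarithmic factors in $n$ and the number of decisions.
In contrast, residuals-based sample average approximation with least squares estimates can have regret of order $\sqrt{pd/n}$.
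For large $d$ and $p$ at least of order $\log^4 d$, we also show that a binary decision can require order $pd/\log^5 d$ observations.
In this range, the minimax regret over $T$ periods is $\min\{T,\sqrt{pT}+pd\}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}

We consider the {\it conditional stochastic program}
\begin{equation}
\label{eqn:sp}
v^*(x):=\min_{z\in\Z}\ \bigl\{g(z;x):=\E[c(z,Y)\mid X=x]\bigr\}, \tag{SP}
\end{equation}
in which a decision $z$ is made after seeing covariates $X\in\R^p$ and before seeing uncertain parameters $Y\in\R^d$.
The distribution of $(X,Y)$ is known only through $n$ observations.
In applications, $Y$ may list the demands for thousands of products or the outputs of hundreds of wind farms.
The variances and correlations of its components then typically change with $X$.

Residuals-based methods build scenarios for $Y$ from a regression model and its residuals~\cite{ban,kbl-saa,kbl-dro}; see~\cite{bk} for an alternative based on reweighting.
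Kannan, Bayraksan, and Luedtke~\cite{kbl-het} extend the empirical residuals-based sample average approximation (ER-SAA) to the heteroscedastic model $Y=f^*(X)+Q^*(X)\eps$.
They show that it inherits the convergence rates, in norm, of the estimates of $f^*$ and of the $d\times d$ matrix $Q^*$.
Recent work carries residuals-based scenarios over to decision-dependent uncertainty~\cite{kurbucz,sunyu}.

The matrix $Q^*$ creates a difficulty that is absent under homoscedasticity.
Scale $Y$ to have total variance of order one, and suppose that its conditional mean and covariance are linear in $X$.
The mean can be estimated with error $\sqrt{p/n}$ whatever the value of $d$, but the error in $Q^*$ is of order $\sqrt{pd/n}$.
The analysis of~\cite{kbl-het} therefore suggests that heteroscedasticity multiplies the sample size needed for any given accuracy by $d$.
On the other hand, one might hope that a method aimed only at the decision could avoid any dependence on $d$.

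We show that neither is the case for costs that are convex and Lipschitz in $Y$, under the boundedness and conditioning requirements of Assumption~\ref{ass:data}.
Our results, stated here up to logarithmic factors in $n$, $T$, $d$, and $\abs{\Z}$, are as follows.
\begin{enumerate}[label=\roman*.,itemsep=1pt]
\item A new residuals-based method has average regret $\sqrt{p/n}+pd/n$ (Theorem~\ref{thm:upper}). The error in $Q^*$ thus enters {\it squared}, although the cost may have kinks, the errors may be discrete, and the decisions may be integer. ER-SAA with least squares estimates does not have this property (Proposition~\ref{prop:ersaa}).
\item If $d$ is large and $p\geq C\log^4d$, there is a program with two decisions on which every method needs $pd$ observations to bring its worst-case regret below a fixed constant (Theorem~\ref{thm:lower}). That many observations suffice to estimate all of $Q^*$.
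\item In the same range, the minimax regret over $T$ periods is $\min\{T,\sqrt{pT}+pd\}$ (Corollary~\ref{cor:minimax}). The dimension $d$ is paid for once, additively, whereas ER-SAA can incur $\sqrt{pdT}$.
\end{enumerate}

We are not aware of earlier minimax bounds in $d$ for the model of~\cite{kbl-het}.
Hu et al.~\cite{hkm} study regret for linear costs, where only the conditional mean matters.
Heuser and Kesselheim~\cite{hk} use convex surrogate losses to learn scalar contextual distributions.
The closest statistical results concern Gaussian data, for which a functional of the mean and covariance with $s$ derivatives can be estimated at the rate $n^{-1/2}+(d/n)^{s/2}$~\cite{kz}.
Our objective need not be differentiable in $Q^*$, and it also depends on an unknown error distribution.

We borrow several ideas.
Our method uses the cuts of the L-shaped method~\cite{vsw}, taken in $Y$ instead of $z$, as a one-step correction with sample splitting (cf.\ \cite{dml}).
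It tunes them by stochastic approximation along a nearly monotone vector field, as in~\cite{ks,jn}, and its analysis uses a halving argument (cf.\ \cite{littlestone}).
Our lower bound adapts private function evaluation~\cite{fkn}, its reuse through cover-free sets~\cite{gvw}, and secret sharing from random codes~\cite{ccghv}.

\paragraph{Notation.}
Let $[n]:=\{1,\dots,n\}$, and let $e_j$ be the $j$th unit vector.
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\norm{V}_{L^q}:=(\E\norm{V}^q)^{1/q}$.
Let $\Theta$ be the space of $p$-tuples $\theta=(\theta^{(1)},\dots,\theta^{(p)})$ of symmetric $d\times d$ matrices, with the entrywise inner product $\langle\cdot,\cdot\rangle$ and the Euclidean norm $\norm{\theta}^2=\sum_k\norm{\theta^{(k)}}_F^2$.
For $x\in\R^p$ and a symmetric matrix $A$, put $\theta[x]:=\sum_k x_k\theta^{(k)}$ and $x\otimes A:=(x_1A,\dots,x_pA)$.
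The symbol $\E_X$ denotes expectation over a fresh covariate only.
Constants hidden in $O(\cdot)$ depend only on the constant $\kappa$ of Assumption~\ref{ass:data}.

\section{Residuals-based approximations with cuts}

\subsection{Framework and approximations}
\label{sec:method}

We make one assumption on the program and one on the data.

\begin{assumption}
\label{ass:cost}
The set $\Z$ is finite, with $J:=\lceil\log_2\abs{\Z}\rceil\geq1$.
For each $z\in\Z$, the known function $c(z,\cdot)$ is convex and $1$-Lipschitz on $\R^d$.
\end{assumption}

We fix a measurable subgradient $\lambda(z,y)$ of $c(z,\cdot)$ at $y$, so that $\norm{\lambda(z,y)}\leq1$.
After rescaling, the condition on $c$ holds for two-stage mixed-integer programs with continuous recourse, provided that the right-hand side is affine in $y$ and the dual feasible region is fixed, nonempty, and bounded.
An optimal dual solution then yields $\lambda(z,y)$.
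Continuous decisions are discussed after Theorem~\ref{thm:upper}.

\begin{assumption}
\label{ass:data}
The observations $(x^i,y^i)$, $i\in[n]$, are i.i.d.\ copies of $(X,Y)$, where $Y=f^*(X)+Q^*(X)\eps$.
The error $\eps$ is independent of $X$, with $\E[\eps]=0$ and $\E[\eps\eps^\T]=I/d$.
The function $f^*$ is linear, and $Q^*(x)$ is symmetric with $Q^*(x)^2=\theta^*[x]$ for some $\theta^*\in\Theta$.
For a known constant $\kappa\geq2$, we have $\norm{\eps}\leq\kappa$, $\kappa^{-1}I\preceq\E[XX^\T]\preceq\kappa I$, and
\[
\norm{x}^2\leq\kappa p,\qquad \norm{f^*(x)}\leq\kappa,\qquad \kappa^{-1}I\preceq Q^*(x)\preceq\kappa I
\]
for every $x$ in the support $\X$ of $X$.
\end{assumption}

The covariates may be nonlinear features of raw data, as in the covariance regression model of~\cite{hn}.
Our scaling is equivalent to giving each error component unit variance and measuring Lipschitz continuity in the root-mean-square norm.
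This is the natural scale for a cost per product, such as an average of $d$ newsvendor costs.

The {\it regret} of a possibly randomized method $\hat z_n$ is
\[
R_n:=\E\bigl[g(\hat z_n(X);X)-v^*(X)\bigr],
\]
where the expectation is over the data, the method, and a fresh covariate $X$.
If a decision is made in each of $T$ periods and $Y$ is revealed after each one, the cumulative regret is $\sum_{n=0}^{T-1}R_n$.

Given estimates $\hat f_n$ and $\hat Q_n$ and the convex support $\Y$ of $Y$, the ER-SAA of~\cite{kbl-het} solves
\begin{equation}
\label{eqn:ersaa}
\min_{z\in\Z}\ \frac1n\sum_{i=1}^n c\Bigl(z,\operatorname{proj}_{\Y}\bigl(\hat f_n(x)+\hat Q_n(x)\hat Q_n(x^i)^{-1}(y^i-\hat f_n(x^i))\bigr)\Bigr).
\end{equation}
A kink in $c(z,\cdot)$ can turn zero-mean estimation noise in these scenarios into a bias as large as its norm.
We replace $c(z,\cdot)$ by an affine minorant, or {\it cut}, generated at a trial scenario.
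Independent estimation noise averages out in a cut.
The main task is to choose trial scenarios whose cuts are nearly tight at the true scenarios, which we do not observe.
Below, $C_0$ and $C_1$ are sufficiently large constants depending only on $\kappa$, and
\[
\delta:=\sqrt{pd\log n/n},\qquad \rho:=C_1\sqrt d\,\delta,\qquad m:=\lfloor n/(16J)\rfloor .
\]

\paragraph{Step 0: Safeguards and batches.}
Let $\underline c:=\min_z c(z,0)$.
Because $\norm{Y}\leq2\kappa^2$, no decision with $c(z,0)>\underline c+4\kappa^2$ is ever optimal, and we delete all such decisions from $\Z$.
Each remaining decision has regret at most $8\kappa^2$, and $\abs{v^*(x)-\underline c}\leq2\kappa^2$.
The {\it default output} is any remaining decision, together with the value estimate $\underline c$.
Return it if $n<2$ or $n<C_0J^2pd\log n$.

Otherwise, split the data into two pilot batches of size $\lfloor n/4\rfloor$ and, for each of $2J$ rounds, four batches of size $m$: two training batches, a scenario batch, and a covariance batch.
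We call the pilot and covariance batches {\it regression batches}.
On such a batch, of size $N$, let $G:=\sum_j x^j(x^j)^\T$.
Return the default output if $G\succeq NI/(2\kappa)$ fails for one of them.
Otherwise, define the least squares weights $w_j:=G^{-1}x^j$.

\paragraph{Step 1: Pilot estimates and linearized scenarios.}
On the first pilot batch, let $\bar f(x)$ be the projection of $\sum_j(w_j^\T x)y^j$ onto the centered ball of radius $\kappa$.
The {\it covariance estimate} from any other regression batch is
\begin{equation}
\label{eqn:covreg}
d\sum_j w_j\otimes\bigl(y^j-\bar f(x^j)\bigr)\bigl(y^j-\bar f(x^j)\bigr)^\T\in\Theta .
\end{equation}
Let $\bar\theta$ be this estimate on the second pilot batch.
Obtain $\bQ(x)$ by clipping the eigenvalues of $\bar\theta[x]$ to $[\kappa^{-2},\kappa^2]$ and taking the positive definite square root.
Let $\Ly_x(A)$ be the solution $V$ of $\bQ(x)V+V\bQ(x)=A$, and put
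\[
D_\theta(x):=\Ly_x\bigl(\theta[x]-\bQ(x)^2\bigr).
\]
This is the Newton correction to $\bQ(x)$ as a square root of $\theta[x]$.

An observation $(x',y')$ with error $\eps'$ has the pilot residual $\beps':=\bQ(x')^{-1}(y'-\bar f(x'))$.
At a target covariate $x$, it yields the unobserved true scenario $s^*:=f^*(x)+Q^*(x)\eps'$ and the {\it linearized scenarios}
\[
s_\theta:=\bar f(x)+\bigl(\bQ(x)+D_\theta(x)-\bQ(x)\bQ(x')^{-1}D_\theta(x')\bigr)\beps',\qquad\theta\in\Theta.
\]
These are affine in $\theta$. Indeed, $s_{\theta+u}-s_\theta=B_u(x,x')\beps'$, where
\[
B_u(x,x'):=\Ly_x(u[x])-\bQ(x)\bQ(x')^{-1}\Ly_{x'}(u[x']).
\]

\paragraph{Step 2: Rounds.}
For $r=1,\dots,2J$, we define a function $\ell_r(z;x)$ in three stages.
\begin{enumerate}[label=(\alph*)]
\item {\it Rank.} For each $x$, list the decisions in increasing order of $\max_{r'<r}\ell_{r'}(z;x)$. The empty maximum is $-\infty$, and ties are broken by a fixed rule. Let $\pi_r(\cdot\mid x)$ give the $k$th decision probability $1/(kH)$, where $H:=\sum_{k\leq\abs{\Z}}1/k\leq2J$.

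\item {\it Train.} Set $\vartheta_1:=\bar\theta$. For $t\in[m]$, let $(x,y)$ and $(x',y')$ be the $t$th observations of the two training batches, with pilot residuals $\beps$ and $\beps'$. Draw $z\sim\pi_r(\cdot\mid x)$, form $s_{\vartheta_t}$ from $(x',y')$ at the target $x$, and define $V_t\in\Theta$ by
\begin{equation}
\label{eqn:field}
\langle V_t,u\rangle=\lambda(z,s_{\vartheta_t})^\T B_u(x,x')\beps'-\lambda(z,y)^\T B_u(x,x')\beps,\qquad\forall u\in\Theta .
\end{equation}
Let $\vartheta_{t+1}$ be the projection of $\vartheta_t-\rho(pm)^{-1/2}V_t$ onto $\{\theta:\norm{\theta-\bar\theta}\leq\rho\}$. Draw the trial parameter $\theta_r$ uniformly from $\vartheta_1,\dots,\vartheta_m$.

\item {\it Cut.} Let $\hat\theta_r$ be the estimate~\eqref{eqn:covreg} on the covariance batch. Form $s^i_\theta$ from the $i$th observation of the scenario batch at the target $x$, and put
\begin{equation}
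\label{eqn:cut}
\ell_r(z;x):=\frac1m\sum_{i=1}^m\Bigl(c(z,s^i_{\theta_r})+\lambda(z,s^i_{\theta_r})^\T\bigl(s^i_{\hat\theta_r}-s^i_{\theta_r}\bigr)\Bigr).
\end{equation}
\end{enumerate}

\paragraph{Step 3: Decision.}
Fix a new covariate $x$.
Among the first $k$ decisions in the list of round $r$, let $S_{r,k}$ contain the $\lceil k/2\rceil$ with the smallest $\ell_r(\cdot;x)$.
Choose $k$ to minimize the average of $\ell_r(\cdot;x)$ over $S_{r,k}$, and call the resulting set and average $S_r$ and $v_r$.
Keep the $J$ rounds with the smallest $v_r$.
Draw a kept round $r$ uniformly, and then draw $\hat z_n(x)$ uniformly from $S_r$.
Let $\hat v_n(x)$ be the mean of the kept $v_r$, clipped to $[\underline c-2\kappa^2,\underline c+2\kappa^2]$.

Given oracles for $c$ and $\lambda$, the number of operations is polynomial in $n$, $p$, $d$, and $\abs{\Z}$.

\subsection{Theoretical results}

Our first result shows that $d$ enters the regret of this method only at second order.

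\begin{theorem}[{\bf Rate of convergence}]
\label{thm:upper}
Suppose Assumptions~\ref{ass:cost} and~\ref{ass:data} hold. Then, for every $n\geq2$, the method of Section~\ref{sec:method} satisfies
\[
R_n+\E\abs{\hat v_n(X)-v^*(X)}\leq O(1)\biggl(J\sqrt{\frac pn}+J^2\,\frac{pd\log n}{n}\biggr).
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:upper}.
\end{proof}

Suppose instead that $\Z$ is a compact subset of the unit ball of $\R^{d_z}$ and that $c$ is also $1$-Lipschitz in $z$.
Applying the theorem to a $(1/n)$-net of $\Z$ gives the same bound with $J=O(d_z\log n)$.
No convexity in $z$ is needed.

Next, we state lower bounds that apply to every method.
In the following three results, $c_0>0$ is a sufficiently small universal constant and $C$ is a sufficiently large one.
A {\it binary program} is a piecewise linear cost satisfying Assumption~\ref{ass:cost} with $\Z=\{0,1\}$.
A {\it prior} is a distribution over models that satisfy Assumption~\ref{ass:data} with $\kappa=2$ and $f^*=0$ and that differ only in $Q^*$.

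\begin{theorem}[{\bf Lower bounds}]
\label{thm:lower}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Suppose $d\geq C$ and $p\geq C\log^4d$. There are a binary program and a prior such that, for every method and every $n\leq c_0\,pd/\log^5d$, the prior mean of $R_n$ is at least $c_0$.
\item Suppose $T\geq p$. There are a binary program and a prior such that, for every method and every $n\leq T$, the prior mean of $R_n$ is at least $c_0\sqrt{p/T}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Sections~\ref{sec:hide} and~\ref{sec:scalar}.
\end{proof}

In part (a), the mean and the distributions of $X$ and $\eps$ are known, so heteroscedasticity is the only source of difficulty.

For a given binary program, consider the smallest worst-case cumulative regret over $T$ periods that a method can achieve under Assumption~\ref{ass:data}.
Let $\mathfrak M_T$ be its supremum over binary programs.

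\begin{corollary}[{\bf Minimax cumulative regret}]
\label{cor:minimax}
Suppose $d\geq C$, $p\geq C\log^4d$, and $T\geq2$. Then
\[
\frac{c_0^2}{2}\min\Bigl\{T,\ \sqrt{pT}+\frac{pd}{\log^5d}\Bigr\}\leq\mathfrak M_T\leq O(1)\min\bigl\{T,\ \sqrt{pT}+pd\log^2T\bigr\}.
\]
The upper bound holds for every program satisfying Assumption~\ref{ass:cost} after multiplication by $J^2$.
\end{corollary}
\begin{proof}
For the upper bound, sum Theorem~\ref{thm:upper} over $n$ and recall that $R_n\leq8\kappa^2$.
Summing Theorem~\ref{thm:lower}(a) gives $\mathfrak M_T\geq c_0^2\min\{T,pd/\log^5d\}$, which settles the case $T<p$.
For $T\geq p$, average this bound with the bound $\mathfrak M_T\geq c_0\sqrt{pT}$ from Theorem~\ref{thm:lower}(b).
\end{proof}

Finally, we show that a sharper analysis of ER-SAA could not give these rates.

\begin{proposition}[{\bf Suboptimality of ER-SAA}]
\label{prop:ersaa}
Suppose $p,d\geq2$ and $T\geq Cpd\log(pd)$.
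Consider~\eqref{eqn:ersaa} with $\hat f_n=f^*$ and with $\hat Q_n^2$ fitted by the least squares regression~\eqref{eqn:covreg} on all the data, with $f^*$ in place of $\bar f$.
There are a binary program and a model satisfying Assumption~\ref{ass:data} with $\kappa=2$ for which $R_n\geq c_0\sqrt{pd/T}$ whenever $T/2\leq n\leq T$.
\end{proposition}
\begin{proof}
See Section~\ref{sec:ersaa}.
\end{proof}

\section{Guarantees for the gap and deviation terms}
\label{sec:upper}

In this section, we prove Theorem~\ref{thm:upper}.
We may assume $n\geq C_0J^2pd\log n$, since the default output otherwise satisfies the claim.
Then $\delta\leq1$, $\log n\geq2$, and $m\geq n/(32J)\geq2Jd$.

\subsection{Bounding the regret}

With the pilot estimates fixed, define the {\it gap}
\[
\Gamma_\theta(z;x):=\E\bigl[c(z,s^*)-c(z,s_\theta)-\lambda(z,s_\theta)^\T(s^*-s_\theta)\bigr],
\]
where the expectation is over a fresh observation $(x',y')$.
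Convexity gives $\Gamma_\theta\geq0$.
Since $\E[c(z,s^*)]=g(z;x)$, the function $\ell_r$ estimates the lower bound $g-\Gamma_{\theta_r}$.
Define the {\it gap terms} and the {\it deviation term} by
\[
\gamma_r(x):=\sum_z\pi_r(z\mid x)\Gamma_{\theta_r}(z;x),\qquad
\Delta(x):=\max_{r,z}\abs[\big]{\ell_r(z;x)-g(z;x)+\Gamma_{\theta_r}(z;x)} .
\]
Training controls the gap only on average over decisions drawn from $\pi_r$.
The ranking is designed to make this sufficient.

\begin{lemma}
\label{lem:select}
For each $x\in\X$, both $\abs{\hat v_n(x)-v^*(x)}$ and the mean of $g(\hat z_n(x);x)-v^*(x)$ over the draws in Step~3 are at most $2\Delta(x)+4\sum_{r=1}^{2J}\gamma_r(x)$.
\end{lemma}
\begin{proof}
We suppress $x$.
Let $A_r:=\{z:\max_{r'\leq r}\ell_{r'}(z)\leq v^*+\Delta\}$, so that $A_0=\Z$.
These sets decrease with $r$, and they contain every optimal decision because $\ell_r\leq g+\Delta$.
As $\abs{\Z}\leq2^J$, at least $J$ of the $2J$ rounds satisfy $\abs{A_r}\geq\abs{A_{r-1}}/2$.
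In such a round, $A_{r-1}$ consists of the first $k:=\abs{A_{r-1}}$ decisions of the list, and at least $\lceil k/2\rceil$ of them have $\ell_r\leq v^*+\Delta$.
Hence $v_r\leq v^*+\Delta$.
It follows that the mean $\bar v$ of the kept values satisfies $\bar v\leq v^*+\Delta$.

For all $r$ and $k$, each $z\in S_{r,k}$ satisfies $1/\abs{S_{r,k}}\leq2/k\leq2H\pi_r(z)$.
Since $\Gamma_{\theta_r}\geq0$, the average of $g$ over $S_r$ is at most $v_r+\Delta+2H\gamma_r$.
Averaging over the kept rounds and using $H\leq2J$, we get
\[
v^*\leq\E[g(\hat z_n)]\leq\bar v+\Delta+4\sum_r\gamma_r\leq v^*+2\Delta+4\sum_r\gamma_r .
\]
Both claims follow, because clipping $\bar v$ does not increase its distance from $v^*$.
\end{proof}

\subsection{Guarantees for the regression estimates}

We use three standard inequalities for independent zero-mean summands $V_j$ and $q\geq1$.
They follow by integrating the Hoeffding bound for vectors~\cite{pinelis} and the scalar and matrix Bernstein bounds~\cite{tropp}.
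\begin{itemize}[itemsep=1pt]
\item[(H)] For vectors with $\norm{V_j}\leq a_j$, we have $\norm{\sum_jV_j}_{L^q}\leq O(1)(q\sum_ja_j^2)^{1/2}$.
\item[(B)] For scalars with $\abs{V_j}\leq a$, we have $\norm{\sum_jV_j}_{L^q}\leq O(1)\bigl((q\sum_j\E V_j^2)^{1/2}+qa\bigr)$.
\item[(M)] For symmetric $d\times d$ matrices with $\norm{V_j}\leq a$, we have
\[
\E\norm[\Big]{\sum_jV_j}^2\leq O(1)\Bigl(\norm[\Big]{\sum_j\E V_j^2}\log(2d)+a^2\log^2(2d)\Bigr).
\]
\end{itemize}

By the matrix Chernoff bound~\cite{tropp}, a regression batch of size $N\geq m$ fails the test in Step~0 with probability at most $p\exp(-N/(8\kappa^2p))\leq n^{-2}$.
These failures contribute $O(1/n)$ to the bound of Theorem~\ref{thm:upper}.
{\it For the rest of this section, we condition on the covariates of all regression batches and assume that they pass the test.}
The weights are then deterministic and satisfy
\begin{equation}
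\label{eqn:weights}
\sum_jw_j(x^j)^\T=I,\qquad\sum_jw_jw_j^\T\preceq O(1/N)I,\qquad\norm{w_j}=O(\sqrt p/N).
\end{equation}

Write $b:=f^*-\bar f$ and $D:=Q^*-\bQ$.
Both are $O(1)$ in norm on $\X$, and so are all pilot residuals.
Before projection, the error of the mean estimate at $x$ is $\sum_j(w_j^\T x)Q^*(x^j)\eps^j$.
Therefore, (H) and~\eqref{eqn:weights} give
\begin{equation}
\label{eqn:mean}
\norm{b(x)}_{L^q}=O(\sqrt{qp/n}),\qquad\forall x\in\X .
\end{equation}

On any other regression batch, put $\zeta^j:=Q^*(x^j)\eps^j$ and $b^j:=b(x^j)$.
Let $\xi_j$ be the matrix $d(\zeta^j+b^j)(\zeta^j+b^j)^\T$ minus its conditional mean given $\bar f$.
This mean is $\theta^*[x^j]+d\,b^j(b^j)^\T$.
By~\eqref{eqn:weights}, the estimate~\eqref{eqn:covreg} equals
\begin{equation}
\label{eqn:decomp}
\theta^*+\sum_jw_j\otimes\xi_j+\beta,\qquad\text{where }\beta:=d\sum_jw_j\otimes b^j(b^j)^\T .
\end{equation}
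Given $\bar f$, the matrices $\xi_j$ are independent with $\norm{\xi_j}_F=O(d)$.
Applying~\eqref{eqn:weights} entrywise yields $\norm{\beta}^2\leq O(d^2/N)\sum_j\norm{b^j}^4$.
From~\eqref{eqn:mean} and Minkowski's inequality, we obtain
\begin{equation}
\label{eqn:bias}
\norm{\beta}_{L^q}=O(qpd/n),\qquad\forall q\geq2 .
\end{equation}

\begin{lemma}
\label{lem:pilot}
The event $\Ev:=\{\norm{\bar\theta-\theta^*}\leq\rho,\ \E_X\norm{b(X)}^2\leq\rho^2/d^2\}$ has probability at least $1-2/n$.
Moreover, $\E\norm{D(X)}^2=O(\delta^2)$.
\end{lemma}
\begin{proof}
Take $q=\log n$.
By~\eqref{eqn:decomp}, (H), and~\eqref{eqn:bias},
\[
\norm{\bar\theta-\theta^*}_{L^q}=O\bigl(d\sqrt{qp/n}+qpd/n\bigr)=O(\sqrt d\,\delta).
\]
By~\eqref{eqn:mean} and Minkowski's inequality, the $L^q$ norm of $(\E_X\norm{b(X)}^2)^{1/2}$ is $O(\delta/\sqrt d)$.
A nonnegative variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}=1/n$.
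This proves the first claim for $C_1$ large.

Next, $\bar\theta[x]-\theta^*[x]=\sum_j(w_j^\T x)\xi_j+\beta[x]$, where $\abs{w_j^\T x}=O(p/n)$ and $\sum_j(w_j^\T x)^2=O(p/n)$.
Given $\bar f$, we have
\[
\E[\xi_j^2]\preceq O(d^2)\,\E\bigl[(\zeta^j+b^j)(\zeta^j+b^j)^\T\bigr]\preceq O\bigl(d+d^2\norm{b^j}^2\bigr)I ,
\]
and $d^2\E\norm{b^j}^2=O(d)$ by~\eqref{eqn:mean}.
Hence, (M) gives $\E\norm{\sum_j(w_j^\T x)\xi_j}^2=O(\delta^2)$.
Also, $\E\norm{\beta[X]}_F^2\leq\kappa\E\norm{\beta}^2=O(\delta^4)$.

By Weyl's inequality, clipping changes $\bar\theta[x]$ by at most $\norm{\bar\theta[x]-\theta^*[x]}$ in operator norm.
Thus $\E\norm{Q^*(X)^2-\bQ(X)^2}^2=O(\delta^2)$.
For $P_1,P_2\succeq\kappa^{-1}I$, the equation $P_1V+VP_2=A$ has the unique solution
\begin{equation}
\label{eqn:sylv}
V=\int_0^\infty e^{-tP_1}Ae^{-tP_2}\,dt,\qquad\text{with}\quad\norm{V}\leq\tfrac\kappa2\norm{A}\quad\text{and}\quad\norm{V}_F\leq\tfrac\kappa2\norm{A}_F .
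\end{equation}
The second claim follows because $Q^*D+D\bQ=(Q^*)^2-\bQ^2$.
\end{proof}

We now show that the linearization error is quadratic in $D$.
Let $\omega(x):=\norm{b(x)}+\norm{D(x)}^2$.
By~\eqref{eqn:mean} and Lemma~\ref{lem:pilot},
\begin{equation}
\label{eqn:omega}
\E[\omega(X)]=O(\sqrt{p/n}+\delta^2).
\end{equation}

\begin{lemma}
\label{lem:lin}
Fix the pilot estimates. The following hold for all $x,x'\in\X$, $u\in\Theta$, and $A\in\R^{d\times d}$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\norm{s_{\theta^*}-s^*}\leq O(1)(\omega(x)+\omega(x'))$.
\item $\norm{B_u(x,x')}_F\leq O(\sqrt p)\norm{u}$, and $\E\norm{B_u(X,X')}_F^2\leq O(1)\norm{u}^2$ for fresh covariates $X$ and $X'$.
\item $\E\bigl[\norm{A(\beps'-\eps')}^2\mid x'\bigr]\leq O(1)\norm{A}_F^2\bigl(\norm{D(x')}^2/d+\norm{b(x')}^2\bigr)$.
\item On $\Ev$, a fresh observation satisfies $\E\norm{B_u(x,X')\beps'}^2\leq O(p/d)\norm{u}^2$.
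\end{enumerate}
\end{lemma}
\begin{proof}
We have
\begin{equation}
\label{eqn:resid}
\beps'-\eps'=\bQ(x')^{-1}\bigl(D(x')\eps'+b(x')\bigr).
\end{equation}
Since $(Q^*)^2-\bQ^2=\bQ D+D\bQ+D^2$, we also have $D_{\theta^*}(x)=D(x)+\Ly_x(D(x)^2)$.
Put $P:=\bQ(x)\bQ(x')^{-1}$. Substitution gives
\[
s_{\theta^*}-s^*=\bigl(D(x)-PD(x')\bigr)(\beps'-\eps')-b(x)+Pb(x')+\bigl(\Ly_x(D(x)^2)-P\Ly_{x'}(D(x')^2)\bigr)\beps' .
\]
Part (a) follows from~\eqref{eqn:sylv} and~\eqref{eqn:resid}.
Part (b) follows from~\eqref{eqn:sylv} and the bounds $\norm{u[x]}_F\leq\norm{x}\norm{u}$ and $\E\norm{u[X]}_F^2\leq\kappa\norm{u}^2$.
Part (c) follows from~\eqref{eqn:resid} and the identity $\E\norm{A\eps}^2=\norm{A}_F^2/d$.
For (d), combine this identity with (b) and (c), and note that $\E_X\norm{b(X)}^2=O(1/d)$ on $\Ev$.
\end{proof}

\subsection{The deviation term}

The cut~\eqref{eqn:cut} depends on $\hat\theta_r$ only through one linear functional.
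We show that this functional has norm $O(\sqrt{p/d})$, which offsets the standard deviation $O(\sqrt{d/m})$ of $\hat\theta_r$ in a fixed direction.

\begin{lemma}
\label{lem:dev}
We have $\E[\one_\Ev\Delta(X)]=O(J\sqrt{p/n}+J^2\delta^2)$.
\end{lemma}
\begin{proof}
Fix $x$, $z$, and $r$, and let $q:=2J$.
Condition on pilot estimates in $\Ev$ and on $\theta:=\theta_r$, so that $\norm{\theta-\theta^*}\leq2\rho$.
The scenario batch of round $r$ and the errors in its covariance batch are independent of these quantities and of each other.
Put $\lambda_i:=\lambda(z,s^i_\theta)$, and define $h_i\in\R$ and $W_i\in\Theta$ by
\[
h_i:=c(z,s^i_\theta)+\lambda_i^\T(s^i_{\theta^*}-s^i_\theta),\qquad\langle W_i,u\rangle=\lambda_i^\T B_u(x,x^i)\beps^i,\quad\forall u\in\Theta.
\]
Let $W:=m^{-1}\sum_iW_i$, and let $\beta_r$ be the bias in~\eqref{eqn:decomp} for $\hat\theta_r$. Then
\begin{equation}
\label{eqn:four}
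\ell_r(z;x)=\E[h_1]+\frac1m\sum_i(h_i-\E[h_i])+\sum_j\operatorname{tr}(W[w_j]\xi_j)+\langle W,\beta_r\rangle .
\end{equation}
By Lemma~\ref{lem:lin}(a), the first term differs from $g(z;x)-\Gamma_\theta(z;x)$ by $O(\omega(x)+\E_X[\omega(X)])$, uniformly in $z$ and $r$.

Next, consider the second term.
Since $\norm{s^i_{\theta^*}}=O(1)$, we have
\[
\abs{h_i-c(z,0)}\leq O(1)+2\norm{B_{\theta-\theta^*}(x,x^i)\beps^i}.
\]
By Lemma~\ref{lem:lin}(b,d) and $\rho^2=O(d)$, this quantity is at most $O(\sqrt{pd})$ and has second moment $O(p)$.
By (B), the second term has $L^q$ norm $O(\sqrt{qp/m}+q\sqrt{pd}/m)$.

For the third term, Lemma~\ref{lem:lin}(b,d) gives $\norm{W_i}=O(\sqrt p)$ and $\norm{\E[W_i]}=O(\sqrt{p/d})$.
Because $qd\leq m$, inequality (H) implies $\norm{W}_{L^q}=O(\sqrt{p/d})$.
For a fixed symmetric matrix $A$,
\[
\operatorname{Var}\bigl(\operatorname{tr}(A\xi_j)\bigr)\leq d^2\,\E\bigl[\bigl((\zeta^j+2b^j)^\T A\zeta^j\bigr)^2\bigr]\leq O(d^2)\,\E\norm{A\zeta^j}^2\leq O(d)\norm{A}_F^2 .
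\]
By~\eqref{eqn:weights}, we have $\sum_j\norm{W[w_j]}_F^2\leq O(1/m)\norm{W}^2$ and $\abs{\operatorname{tr}(W[w_j]\xi_j)}\leq O(d\sqrt p/m)\norm{W}$.
Applying (B) given $W$, we find that the third term has $L^q$ norm at most
\[
O(1)\norm{W}_{L^q}\bigl(\sqrt{qd/m}+qd\sqrt p/m\bigr)=O\bigl(\sqrt{qp/m}+qp\sqrt d/m\bigr).
\]
There are at most $2J\cdot2^J\leq2^q$ pairs $(r,z)$.
Hence, for each of the second and third terms, the expected maximum absolute value over these pairs is at most twice the $L^q$ bound.

Finally, the fourth term is at most $O(1/m)\sum_i\norm{B_{\beta_r}(x,x^i)}_F$ in absolute value for every $z$.
The bias $\beta_r$ is determined by $\bar f$.
At $x=X$, Lemma~\ref{lem:lin}(b) and~\eqref{eqn:bias} therefore bound the expectation of this quantity by $O(pd/n)$.
Summing it over $r$, collecting the four bounds for~\eqref{eqn:four}, and using~\eqref{eqn:omega}, we get
\[
\E[\one_\Ev\Delta(X)]=O\bigl(\sqrt{p/n}+\delta^2+\sqrt{Jp/m}+Jp\sqrt d/m+Jpd/n\bigr).
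\]
The result follows because $m\geq n/(32J)$.
\end{proof}

\subsection{The gap terms}

Our bound on the gap involves the subgradient at the unobserved scenario $s^*$.
The key observation is that a response $y$ is an exact scenario for its own covariate, so it can supply this subgradient in distribution.
This is the purpose of the second term in~\eqref{eqn:field}.

\begin{lemma}
\label{lem:gap}
For each round $r$, we have $\E[\one_\Ev\gamma_r(X)]=O(\sqrt{p/n}+\sqrt J\,\delta^2)$.
\end{lemma}
\begin{proof}
Condition on pilot estimates in $\Ev$, on the earlier rounds, and on the first $t-1$ training steps.
Put $u:=\vartheta_t-\theta^*$, $s:=s_{\vartheta_t}$, and $B:=B_u(x,x')$, where $x$, $x'$, and $z$ are the random quantities of step $t$.
Convexity gives $c(z,s^*)-c(z,s)\leq\lambda(z,s^*)^\T(s^*-s)$.
Since $s-s^*=B\beps'+(s_{\theta^*}-s^*)$, Lemma~\ref{lem:lin}(a) yields
\begin{align}
\E[\Gamma_{\vartheta_t}(z;x)]&\leq\E\bigl[(\lambda(z,s)-\lambda(z,s^*))^\T(s-s^*)\bigr]\nonumber\\
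&\leq\E\bigl[\lambda(z,s)^\T B\beps'\bigr]-\E\bigl[\lambda(z,s^*)^\T B\beps'\bigr]+O(1)\,\E_X[\omega(X)].\label{eqn:mono}
\end{align}
Let $\eps$ be the error of the observation $(x,y)$.
Given $(x,x',z)$, the pairs $(s^*,\eps')$ and $(y,\eps)$ have the same distribution. Therefore,
\[
\E\bigl[\lambda(z,s^*)^\T B\eps'\bigr]=\E\bigl[\lambda(z,y)^\T B\eps\bigr].
\]
We have $\norm{u}\leq2\rho$.
By Lemma~\ref{lem:lin}(b,c) and the Cauchy--Schwarz inequality, replacing $\eps'$ by $\beps'$ and $\eps$ by $\beps$ changes the two sides by at most $O(\rho\psi)$, where $\psi^2:=\E_X[\norm{D(X)}^2/d+\norm{b(X)}^2]$.
Inequality~\eqref{eqn:mono} becomes
\begin{equation}
\label{eqn:step}
\E[\Gamma_{\vartheta_t}(z;x)]\leq\E\langle V_t,\vartheta_t-\theta^*\rangle+O\bigl(\E_X[\omega(X)]+\rho\psi\bigr).
\end{equation}

Let $\eta:=\rho(pm)^{-1/2}$.
On $\Ev$, the parameter $\theta^*$ lies in the ball onto which we project, so
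\[
\norm{\vartheta_{t+1}-\theta^*}^2\leq\norm{\vartheta_t-\theta^*}^2-2\eta\langle V_t,\vartheta_t-\theta^*\rangle+\eta^2\norm{V_t}^2 .
\]
Lemma~\ref{lem:lin}(b) gives $\norm{V_t}^2=O(p)$. Telescoping, we obtain
\[
\frac1m\sum_{t=1}^m\langle V_t,\vartheta_t-\theta^*\rangle\leq\frac{\rho^2}{2\eta m}+O(\eta p)=O(\rho\sqrt{p/m})=O(\sqrt J\,\delta^2).
\]
Now average~\eqref{eqn:step} over $t$ and take expectations on $\Ev$.
The left-hand side becomes $\E[\one_\Ev\gamma_r(X)]$.
By~\eqref{eqn:mean} and Lemma~\ref{lem:pilot}, $\E[\psi^2]=O(\delta^2/d)$, so $\rho\,\E[\psi]=O(\delta^2)$.
Together with~\eqref{eqn:omega}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Step~0 and Lemma~\ref{lem:pilot}, the complement of $\Ev$ contributes $O(1/n)$.
On $\Ev$, use Lemmas~\ref{lem:dev} and~\ref{lem:gap} in Lemma~\ref{lem:select}.
The total is $O(J\sqrt{p/n}+J^2\delta^2)$.
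\end{proof}

\section{Some instances that yield our lower bounds}

In this section, we prove Theorem~\ref{thm:lower} and Proposition~\ref{prop:ersaa}.
All instances have $f^*=0$. Auxiliary symbols are local to each subsection.

\subsection{Hiding the decision in the conditional covariance matrix}
\label{sec:hide}

Let $\eps$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that an observation is a signed column of $Q^*(x)$.
We assign independent secret bits to about $pd/\log^5d$ values of $x$.
A constant fraction of the columns of $Q^*(x)$ will encode the bit at $x$ in a form that a convex Lipschitz cost can read.
Yet the observed columns will, with high probability, reveal nothing about the bit at a new covariate.
Throughout, $\alpha:=1/40$ and $d$ is sufficiently large.

We begin with a standard fact about random linear codes (cf.\ \cite{ccghv}).

\begin{lemma}
\label{lem:code}
For all large $N$ and all $\nu\leq N/4$, there is a linear map $\mathrm{Enc}:\F_2^\nu\times\F_2^{\lfloor N/2\rfloor}\to\F_2^N$ with the following properties.
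\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item Every nonzero input is mapped to a word with Hamming weight in $[\alpha N,(1-\alpha)N]$.
\item If the first argument is fixed and the second is uniform, then any set of at most $\alpha N$ output bits is independent and uniform.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose the matrix of the map uniformly at random.
The binary entropy of $\alpha$ is below $0.17$, so at most $2^{0.17N}$ words have weight at most $\alpha N$.
Hence, (a) fails with probability at most $2^{3N/4}\cdot2^{1+0.17N-N}$.
Property (b) fails only if a nonzero word of weight at most $\alpha N$ is orthogonal to the last $\lfloor N/2\rfloor$ columns.
This has probability at most $2^{0.17N-\lfloor N/2\rfloor}$.
Both bounds tend to zero.
\end{proof}

We call the values of $\mathrm{Enc}(v,\cdot)$ the {\it encodings} of the message $v$.
By (b), every message has an encoding that vanishes on any prescribed set of at most $\alpha N$ positions.

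\paragraph{Parameters.}
Let $t:=\lceil\log_2d\rceil$, $h:=4t$, $L:=\lfloor d/(2h)\rfloor$, and $k:=hL\in[d/4,d/2]$.
Let $q=2^l$ be the least power of two with $q\geq4^{40}t$, and let $M$ be the largest power of two with $M\leq L/8$.
Let $\A$ be a vector space over $\F_2$ with $M$ elements.
For linear maps $\phi_1,\dots,\phi_h:\A\to\F_2^l$ and a set $S\subseteq\A$, put
\[
I(S):=\{i\in[h]:\phi_i(a)=0\text{ for some nonzero }a\in S\}.
\]
If the maps are independent and uniform and $\abs{S}\leq t$, then $\abs{I(S)}>\alpha h$ with probability at most $2^h(t/q)^{\alpha h}\leq2^{-h}\leq d^{-4}$.
By a union bound and Markov's inequality, we can fix the maps so that
\begin{equation}
\label{eqn:cover}
\abs{I(\{a\})}\leq\alpha h,\quad\forall a\in\A,\qquad\text{and}\qquad\mathbb P\bigl\{\abs{I(\{a^1,\dots,a^t\})}>\alpha h\bigr\}\leq d^{-2},
\end{equation}
where $a^1,\dots,a^t$ are independent and uniform on $\A$.

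\paragraph{Configurations.}
Fix codes from Lemma~\ref{lem:code} with $(N,\nu)=(h,1)$ and $(N,\nu)=(L,l+M)$.
A {\it configuration} consists of
\begin{enumerate}[label=\roman*.,itemsep=1pt]
\item a secret $s_a\in\F_2$ for each $a\in\A$;
\item an encoding $\sigma_{ja}\in\F_2^h$ of $s_a$ for each $j\in[k]$ and $a\in\A$;
\item for each $j\in[k]$, $i\in[h]$, and $v\in\F_2^l$, an encoding $\Lambda_{j,i,v}\in\F_2^L$ of the message
\[
\Bigl(v,\ \bigl(\sigma_{ja}(i)\,\one\{\phi_i(a)=v\}\bigr)_{a\in\A}\Bigr).
\]
\end{enumerate}
Making these choices in order, independently and uniformly, gives the uniform distribution on configurations.
For $a\in\A$, define a $k\times k$ matrix $U(a)$ as follows.
Its $j$th column stacks the $h$ blocks $\Lambda_{j,i,\phi_i(a)}$, $i\in[h]$, with the bits $0$ and $1$ replaced by $k^{-1/2}$ and $-k^{-1/2}$.

We claim that $\mathbb P\{\norm{U(a)}>C_2\}\leq e^{-k}$ for a universal constant $C_2$.
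Given the secrets and the words $\sigma_{ja}$, the $kh$ blocks of $\sqrt k\,U(a)$ are independent, centered sign vectors.
Let $Z$ be the inner product of one block with a unit vector.
For even $\ell\leq\alpha L$, Lemma~\ref{lem:code}(b) and Khintchine's inequality give $(\E Z^\ell)^{1/\ell}\leq\sqrt\ell$.
For larger $\ell$, we have $\abs{Z}\leq\sqrt L\leq\sqrt{\ell/\alpha}$.
Thus $Z$ is sub-Gaussian with a universal constant.
It follows that $u^\T U(a)u'$ is sub-Gaussian with variance proxy $O(1/k)$ for unit vectors $u$ and $u'$.
The norm $\norm{U(a)}$ is at most twice the maximum of this form over a $1/4$-net of the sphere with at most $9^k$ points.
A union bound proves the claim.
Call a configuration {\it regular} if $\norm{U(a)}\leq C_2$ for all $a$. This fails with probability at most $Me^{-k}$.

\paragraph{The prior.}
Let $\Xi$ be the set of distinct characters of $\A$ of the form $a\mapsto(-1)^{v^\T\phi_i(a)+(v')^\T\phi_{i'}(a)}$.
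Then $\abs{\Xi}\leq h^2q^2=O(\log^4d)$.
Put $G:=\lfloor p/(h^2q^2)\rfloor\geq1$.
Draw a group $\gamma\in[G]$ and a point $a\in\A$ independently and uniformly.
Let $X$ be the Kronecker product of $\sqrt G\,e_\gamma$ and $(\chi(a))_{\chi\in\Xi}$, padded to length $p$ with independent random signs.
Then $\E[XX^\T]=I$ and $\norm{X}^2=p$.

Give each group an independent uniform configuration, and let $\mu:=1/(2C_2)$.
In a group with a regular configuration, set
\begin{equation}
\label{eqn:hardQ}
Q^*(X):=I+\mu\begin{pmatrix}0&U(a)&0\\U(a)^\T&0&0\\0&0&0\end{pmatrix},
\end{equation}
with block sizes $k$, $k$, and $d-2k$.
In the other groups, set $Q^*(X):=I$.
The eigenvalues of $Q^*$ lie in $[1/2,3/2]$.
Within a group, each entry of $(Q^*)^2$ is a sum of functions of pairs $(\phi_i(a),\phi_{i'}(a))$, and so lies in the span of $\Xi$.
Therefore, $(Q^*)^2$ is linear in $X$, and Assumption~\ref{ass:data} holds with $\kappa=2$.

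\paragraph{The program.}
For $z\in\{0,1\}$, let $\mathcal W_z$ be the set of all columns of $U(a)$, over all $a$ and all configurations with $s_a=z$.
Take $u\in\mathcal W_0$ and $u'\in\mathcal W_1$, arising at points $a$ and $a'$.
At least $\alpha h$ of their corresponding blocks encode different messages.
For $a\neq a'$, this follows from the first part of~\eqref{eqn:cover} applied to $a-a'$.
For $a=a'$, it holds because encodings of $0$ and $1$ differ in at least $\alpha h$ positions.
Lemma~\ref{lem:code}(a) now gives $\abs{u^\T u'}\leq1-2\alpha^2$.

Let $y_{[k]}$ denote the first $k$ components of $y$, and define the binary program
\[
c(z,y):=\max_{u\in\mathcal W_{1-z}}\bigl(\abs{u^\T y_{[k]}}-\mu(1-2\alpha^2)\bigr)_+ .
\]
This cost does not depend on the configurations drawn.
Consider a group with a regular configuration.
If $\eps=\pm e_{k+j}$ with $j\in[k]$, then $Y_{[k]}=\pm\mu U(a)e_j$.
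The decision $s_a$ then costs zero, and the other decision costs $2\mu\alpha^2$.
For all other values of $\eps$, we have $\abs{u^\T Y_{[k]}}\leq k^{-1/2}$ for all $u\in\mathcal W_0\cup\mathcal W_1$, and both decisions cost zero.
Hence, choosing $z\neq s_a$ incurs regret $2\mu\alpha^2k/d\geq\mu\alpha^2/2$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Since $GM$ is at least a constant multiple of $pd/\log^5d$, we may assume $n\leq GM/100$.
Let $(\gamma,a)$ correspond to the new covariate.
We first analyze data generated from~\eqref{eqn:hardQ} in group $\gamma$ whether or not its configuration is regular.
Given its error, an observation at $(\gamma,a')$ reveals at most one row or one column of $U(a')$.

Let $I_j$ be the set of blocks $i$ such that column $j$ was observed at some $(\gamma,a')$ with $a'\neq a$ and $\phi_i(a')=\phi_i(a)$.
Consider the event that
\begin{enumerate}[label=\roman*.,itemsep=1pt]
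\item no observation lies at $(\gamma,a)$;
\item group $\gamma$ contains at most $\alpha L$ observations; and
\item $\abs{I_j}\leq\alpha h$ for every $j\in[k]$.
\end{enumerate}
This event depends only on the covariates and errors.
By Markov's inequality, the first two conditions fail with probabilities at most $1/100$ and $1/20$.
A given column is observed more than $t$ times in group $\gamma$ with probability at most $(n/(Gd))^t\leq d^{-2}$.
Given the groups and errors, the differences $a'-a$ are independent and uniform.
By~\eqref{eqn:cover}, the third condition therefore fails with probability at most $2k/d^2$.
The event thus has probability at least $0.9$.

Fix covariates and errors in this event.
For each $j$, choose an encoding $\sigma'_j$ of $1$ that vanishes on $I_j$.
For each $i$, choose an encoding $\Lambda'_i$ of $(0,e_a)$ that vanishes at the observed rows of block $i$.
Modify the configuration of group $\gamma$ by adding $1$ to $s_a$, adding $\sigma'_j$ to $\sigma_{ja}$ for each $j$, and adding $\Lambda'_i$ to $\Lambda_{j,i,\phi_i(a)}$ whenever $\sigma'_j(i)=1$.
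By linearity of the codes, this is an involution on the set of configurations, so it preserves their uniform distribution.

The modification changes no observed row, by the choice of $\Lambda'_i$.
An observation of column $j$ displays the block $\Lambda_{j,i,\phi_i(a)}$ only if $i\in I_j$, and such blocks are not modified.
Thus the data are unchanged while $s_a$ is flipped.
Every method therefore chooses $z\neq s_a$ with conditional probability $1/2$.

These data agree with the actual data when the configuration of group $\gamma$ is regular.
Hence, with probability at least $0.45-Me^{-k}\geq0.4$, that configuration is regular and the method errs.
The prior mean of $R_n$ is at least $\mu\alpha^2/5$.
\end{proof}

\subsection{A scalar form of heteroscedasticity}
\label{sec:scalar}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
We use Assouad's argument~\cite{tsybakov}.
Let $X$ be uniform on $\{\sqrt p\,e_\gamma:\gamma\in[p]\}$.
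Let $\log S$ have density $4\cos^2(2\pi(t-t_0))$ on $\abs{t-t_0}\leq1/4$, with $t_0$ chosen so that $\E[S^2]=1$.
Then $1/2\leq S\leq2$.
Let $\eps$ be $S$ times an independent uniform element of $\{\pm e_1,\dots,\pm e_d\}$.
Draw independent uniform signs $s_\gamma$, and set $Q^*(\sqrt p\,e_\gamma):=\exp(s_\gamma\eta)I$, where $\eta:=c_1\sqrt{p/T}$ for a small constant $c_1$.
Take $c(1,y):=\norm{y}_\infty$ and $c(0,y):=\E[S]$.
The sign $s_\gamma$ determines the optimal decision in group $\gamma$, and the other decision has regret at least $(1-e^{-\eta})/2\geq\eta/4$.

The square root of the density of $\log S$ is Lipschitz and compactly supported.
Flipping $s_\gamma$ therefore changes the distribution of one observation by $O(\eta^2/p)$ in squared Hellinger distance, and that of $n\leq T$ observations by $O(c_1^2)$.
For small $c_1$, the total variation distance is at most $1/2$.
Every method then errs with probability at least $1/4$ under the prior.
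\end{proof}

\subsection{An instance on which ER-SAA is suboptimal}
\label{sec:ersaa}

\begin{proof}[Proof of Proposition~\ref{prop:ersaa}]
Let $X$ be as in Section~\ref{sec:scalar}, and let $Q^*\equiv I$.
Take $c(1,y):=(\norm{y}_\infty-1)_+$ and $c(0,y):=\tau$, where $\tau:=c_1\sqrt{pd/T}$ for a small constant $c_1$.
Let $\Y$ be the centered ball of radius $2$.
For now, let $\eps$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$, so that decision $0$ has regret $\tau$.

Let $n_\gamma$ be the size of group $\gamma$, and let $\nu_{\gamma j}$ be the fraction of its observations equal to $\pm e_j$.
Least squares gives $\hat Q_n(\sqrt p\,e_\gamma)^2=d\operatorname{diag}(\nu_\gamma)$.
Consider the event that all $n_\gamma$ lie in $[0.9n/p,1.1n/p]$ and all $\nu_{\gamma j}$ lie in $[1/(2d),2/d]$.
By Chernoff's bound, its probability is arbitrarily close to one for $C$ large.
On this event, the scenarios for group $\gamma$ have the form $\pm(\nu_{\gamma j}/\nu_{\gamma'j})^{1/2}e_j$ and lie in $\Y$.
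The ER-SAA objective of decision $1$ is then
\[
\sum_{\gamma'}\frac{n_{\gamma'}}n\sum_j\bigl(\sqrt{\nu_{\gamma j}\nu_{\gamma'j}}-\nu_{\gamma'j}\bigr)_+\geq\frac16\sum_{\gamma'}\frac{n_{\gamma'}}n\norm{\nu_\gamma-\nu_{\gamma'}}_1\geq\frac{Z}{15},\qquad Z:=\norm{\nu_\gamma-\nu_{-\gamma}}_1,
\]
where $\nu_{-\gamma}$ is the vector of pooled frequencies in the other groups.

Condition only on group sizes in the stated range.
Each $n_\gamma\nu_{\gamma j}$ is binomial with variance $\sigma^2\geq1$ and fourth central moment at most $4\sigma^4$.
By H\"older's inequality, its mean absolute deviation is at least $\sigma/2$.
Jensen's inequality then gives $\E[Z]\geq\sum_j\E\abs{\nu_{\gamma j}-1/d}\geq\frac13\sqrt{d/n_\gamma}$.
Also, $\E[Z^2]\leq d/n_\gamma+d/(n-n_\gamma)\leq3d/n_\gamma$.
By the Paley--Zygmund inequality, $Z>15\tau$ with probability at least $1/108$ when $c_1$ is small.
For $C$ large, ER-SAA therefore chooses decision $0$ with probability at least $1/200$.

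Finally, we make $\Y$ the support of $Y$.
With a sufficiently small probability, depending on $T$, draw $\eps$ instead from a spherically symmetric distribution with support $\Y$ and covariance $I/d$.
This changes the distribution of the data and the expected costs by arbitrarily small amounts, so the bound persists.
\end{proof}

\section{Conclusion}

For bounded, well-conditioned linear covariance models and costs that are convex and Lipschitz in the uncertain parameters, residuals-based cuts confine the effect of $d$ to a second-order term in the regret.
For large $d$ and $p\geq C\log^4d$, the resulting cumulative regret is minimax optimal up to logarithmic factors.

Several questions remain.
For a single decision, our bounds match up to logarithmic factors when $n$ is below about $pd$ or above about $pd^2$, and we have not determined the minimax rate in between.
Our guarantees are averages over the covariate.
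Those of~\cite{kbl-het} hold at almost every covariate, and they also cover nonconvex costs, nonparametric models, and dependent data.
It would be useful to know how much of Theorem~\ref{thm:upper} survives in that generality.
Finally, our results are statistical: the method ranks all decisions, and the program in Section~\ref{sec:hide} has exponentially many pieces.
An implementation that uses only a mixed-integer solver, and a hard instance of polynomial size, are left to future work.

\end{document}
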